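# Tight Limits on Approximating Efficient Envy-Free Partial Allocations under Binary Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

For binary additive utilities, Bredereck, Kaczmarczyk, Luo, and Sun showed that envy-free partial allocations meeting minimal efficiency requirements can be found by matching techniques. We determine how much more efficiency can be guaranteed in polynomial time. For every fixed $k\ge1$, given $n$ agents and $(k+1)n-3$ resources, it is NP-hard to distinguish two cases: some envy-free allocation gives *every* resource to an agent who likes it, or no envy-free allocation gives *any* agent more than $k$ resources.

This bound yields a sharp approximation threshold for binary utilities. If OPT is the best utilitarian welfare, or the best size, of an envy-free allocation, then the value $\min\{\mathrm{OPT},\lceil\mathrm{OPT}/2\rceil+1\}$ can be reached in polynomial time, and replacing $+1$ by $+2$ is NP-hard. The minimum bundle size can be optimized up to an additive error of one, but deciding whether it can reach $t$ is NP-hard for every fixed $t\ge2$. This answers a question of Bredereck et al. For a welfare or size threshold $t$, we also give a $2^{O(t)}$-time algorithm and a kernel of $O(t^2)$ bits. Both are essentially optimal under standard assumptions.

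## 1 Introduction

A planner who may leave resources unallocated can always avoid envy. The difficulty is to do so without wasting too much. Bredereck et al. [6] formalized this task with four efficiency measures: utilitarian welfare, egalitarian welfare, the number of allocated resources, and the size of the smallest bundle. For identical or ternary utilities, it is NP-hard even to decide whether the optimum is positive, so no multiplicative approximation is possible unless P = NP. Their algorithms concern binary utilities, where each agent either likes a resource or does not. We ask how far these algorithms can be improved.

Suppose that each of $n$ agents can be matched to a resource it likes. The matching is envy-free, and the planner would now like to hand out just one more resource. If there are $2n$ resources, each liked by someone, then this turns out to be always possible. We show that with $2n-3$ resources it is NP-hard. This holds even if the planner may rearrange everything, and is promised that all $2n-3$ resources can go, without envy, to agents who like them.

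### 1.1 Related Work

The closest work is that of Bredereck et al. [6]. For binary utilities, they maximize egalitarian welfare in polynomial time. For the other three measures, they show that reaching a threshold $t$ is easy for $t=1$ and NP-hard when $t$ is part of the input. For utilitarian welfare and size, they obtain fixed-parameter tractability by reducing to about $2^tt^2$ resources, with a stated search bound of $2^{O(t^2)}$. They leave open whether the minimum bundle size problem is fixed-parameter tractable in $t$.

Their hardness results for binary utilities rest on the NP-hardness of deciding whether an envy-free allocation can be Pareto-efficient [5] or complete [4, 14]. These results concern the exact optimum. We are not aware of an earlier approximation threshold for the binary problems of [6].

When each agent gets at most one resource, several problems of finding efficient envy-free allocations are polynomial-time solvable [1, 12, 13]. Our algorithms are built from the envy-free matchings of Aigner-Horev and Segal-Halevi [1]. One of our intermediate bounds, a loss of at most $n-1$ resources, has counterparts for envy-freeness up to any good [9] and for envy-free allocations of binary chores [18].

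Inapproximability is known in several neighboring settings. These include welfare maximization under relaxations of envy-freeness [7], maximizing the number of non-envious agents in house allocation [17], and envy-free welfare maximization under Leontief preferences [16]. Each differs from our setting in the fairness notion, the objective, or the utility model.

### 1.2 Contributions and Outline

**Table 1.** Results for binary utilities. All approximation targets are capped at OPT.

| Measure | Achievable in polynomial time | NP-hard |
|---|---|---|
| utilitarian welfare, size | $\lceil \mathrm{OPT}/2\rceil+1$ | $\lceil \mathrm{OPT}/2\rceil+2$ |
| the same, additive error | $\mathrm{OPT}-(n-1)$ | $\mathrm{OPT}-(n-4)$ |
| the same, egalitarian optimum $k\ge1$ | $\frac{k}{k+1}(\mathrm{OPT}+1)$ | more than $\frac{k}{k+1}(\mathrm{OPT}+3)$ |
| minimum bundle size | $\mathrm{OPT}-1$ | deciding $\mathrm{OPT}\ge t$, for each fixed $t\ge2$ |

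Section 2 fixes notation. Section 3 proves our main result, the lower bound in Theorem 2. The obstacle is that only three resources are missing for everyone to get $k+1$, and yet no group of agents may be able to improve on its own. We overcome it by making any small group of less well-off agents force a large amount of waste.

Section 4 gives the corresponding algorithms. In particular, if the optimal egalitarian welfare is $k\ge1$, then the best constant approximation ratio for welfare and size is $k/(k+1)$, unless P = NP. Section 5 treats the minimum bundle size. Section 6 improves the parameterized algorithms of [6] and reuses our construction to bound further improvements.

## 2 Preliminaries

An instance has a set $\mathcal A$ of $n\ge1$ agents and a set $\mathcal R$ of $m$ resources. Throughout, utilities are additive and binary: $u_a(r)\in\{0,1\}$, and $a$ *likes* $r$ if $u_a(r)=1$. We write $L(a)$ for the set of resources that $a$ likes, and $N(Z)$ for the set of agents who like some resource in $Z$. An agent is *active* if it likes some resource.

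An *allocation* $\pi$ gives the agents pairwise disjoint bundles, possibly leaving resources over. It is *envy-free* if $u_a(\pi(a))\ge u_a(\pi(b))$ for all agents $a,b$. The efficiency measures are

$$
\begin{aligned}
\mathrm{usw}(\pi)&=\sum_a u_a(\pi(a)), & \mathrm{esw}(\pi)&=\min_a u_a(\pi(a)),\\
\mathrm{size}(\pi)&=\sum_a|\pi(a)|, & \mathrm{mcar}(\pi)&=\min_a|\pi(a)|.
\end{aligned}
$$

For a measure $\mathcal E$, let $\mathrm{OPT}_{\mathcal E}$ be its maximum over envy-free allocations. The problem $\mathcal E$-EF-PA [6] asks whether $\mathrm{OPT}_{\mathcal E}\ge t$. We call an allocation *ideal* if it is envy-free and gives every resource to an agent who likes it. An ideal allocation has $\mathrm{usw}=\mathrm{size}=m$.

A *matching* is an allocation in which each agent gets either nothing or one resource that it likes. It is envy-free exactly when everyone who likes a matched resource is matched. We use the following known facts.

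**Theorem 1** ([1, Theorems 1.3 and 1.6, Corollary 1.4]; part (c) is from [6, Lemma 1]). *One can compute in polynomial time partitions $\mathcal A=X_S\mathbin{\dot\cup}X_L$ and $\mathcal R=Y_S\mathbin{\dot\cup}Y_L$ such that:*

- *(a) no agent in $X_S$ likes a resource in $Y_L$, and some matching gives every agent in $X_L$ a resource from $Y_L$;*
- *(b) $|Y_S|\le|X_S|$;*
- *(c) envy-free allocations use only resources from $Y_L$.*

*Moreover:*

- *(d) a largest envy-free matching within a given set $Z\subseteq\mathcal R$ can be computed in polynomial time. It is non-empty if $Z\neq\emptyset$, each resource in $Z$ is liked by someone, and $|N(Z)|\le|Z|$.*

## 3 Hardness of Approximation

The goal of this section is the following theorem.

**Theorem 2.** *Fix an integer $k\ge1$. Given an instance with binary utilities, $n\ge4$ agents, $(k+1)n-3$ resources, and $\mathrm{OPT}_{\mathrm{esw}}=k$, it is NP-hard to distinguish the following cases.*

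- **YES:** *there is an ideal allocation in which every agent gets at least $k$ resources.*
- **NO:** *in every envy-free allocation, every agent gets at most $k$ resources.*

The bound in the NO case counts all resources in a bundle, whether or not the owner likes them.

### 3.1 A construction from three-part partitions

We first describe a general construction. Like reductions in [6, 14], it uses observer agents whose envy rules out certain bundles. Here the solution is encoded by the *set* of observers whose utility stays at most $k$.

The construction takes an integer $k\ge1$, a finite set $V$, an integer $K\le|V|$, and two lists of ordered partitions of $V$ into three possibly empty parts. The first list has $h<K$ *heavy* partitions, and the second has $\ell$ *light* partitions. Repetitions are allowed.

A set $S\subseteq V$ *crosses* a partition if it meets all three parts. Let $\sigma(S)$ be the number of entries in the two lists that $S$ crosses. We impose two conditions:

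- **(C1)** For each $v\in V$, there is a light partition $P_v$ whose first part is $\{v\}$.
- **(C2)** $2\ell\ge|V|+(k+2)(h+1)$.

Condition (C2) can always be met by appending light partitions $(\emptyset,\emptyset,V)$, which are never crossed.

The resources are as follows.

- Each partition in either list has three *part resources*, one for each part.
- There are $kK+(k-1)h+(2k-1)\ell$ *common resources*.

For each heavy partition, fix a *block* consisting of its three part resources and $k-1$ common resources, so that the blocks are disjoint. Number the resources in each block from $1$ to $k+2$. Let $D_j$ be the set of resources numbered $j$. The sets $D_1,\dots,D_{k+2}$ are disjoint and have $h$ elements each.

The agents are as follows.

- Each $v\in V$ is an *observer*. It likes exactly the common resources and the part resources whose parts contain $v$.
- There are $h$ *collectors*, who like everything.
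- There are $K+2\ell-|V|$ *fillers*. By (C2), we can divide them into $k+2$ classes of more than $h$ agents each. A filler in class $j$ likes exactly the resources outside $D_j$.

In total,

$$
n=K+h+2\ell,\qquad m=kK+(k+2)h+2(k+1)\ell=(k+1)n-(K-h).\tag{1}
$$

**Lemma 1.** *There is an allocation of all resources in which every agent gets at least $k$ resources and likes all of them. If some $S\subseteq V$ with $|S|=K$ crosses no light partition, then there is such an allocation that is also envy-free.*

*Proof.* Let $S\subseteq V$ be any set of size $K$. Select one part of each light partition. In $P_v$ with $v\notin S$, select $\{v\}$. In every other light partition, select a part disjoint from $S$ if there is one, and any part otherwise.

Each light partition now yields two bundles of size $k+1$:

- its *first bundle* consists of the resource of the selected part and $k$ common resources;
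- its *second bundle* consists of the other two part resources and $k-1$ common resources.

Give each collector a block, and give each observer in $S$ exactly $k$ common resources. Give each observer $v\notin S$ the first bundle of $P_v$. The remaining $2\ell-(|V|-K)$ bundles go to the fillers, one each. The number of common resources is exactly what these disjoint bundles require. Every agent likes its entire bundle, which proves the first claim.

Now suppose that $S$ crosses no light partition, so that all selected parts are disjoint from $S$. We check each kind of agent.

- A collector has utility $k+2$, and no bundle is larger.
- A filler has utility $k+1$. Only blocks have more than $k+1$ resources, and a filler values each block at $k+1$.
- An observer outside $S$ has utility $k+1$. It values each block at $k$, since it lies in exactly one part of each partition.
- An observer in $S$ values every bundle at exactly $k$. For first and second bundles, this holds because it lies in one of the two unselected parts.

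Hence the allocation is envy-free. ∎

The next lemma shows that a single bundle with more than $k$ resources already yields a set that crosses few partitions.

**Lemma 2.** *If some envy-free allocation gives some agent more than $k$ resources, then there is a non-empty set $S\subseteq V$ with*

$$\sigma(S)\le2(|S|-K+h).$$

*Proof.* Fix such an allocation. Call a bundle *large* if it has at least $k+1$ resources, and let $S$ be the set of agents with utility at most $k$. Every agent outside $S$ owns a large bundle. Since $m<(k+1)n$, the set $S$ is non-empty. We use envy-freeness only through the following property:

$$\text{no agent in }S\text{ values any bundle at }k+1\text{ or more.}\tag{2}$$

Give a resource weight $0$ if all agents in $S$ like it, weight $2$ if none of them does, and weight $1$ otherwise. We make four observations.

1. *There are more than $h$ large bundles.* Take $k+1$ resources from a large bundle. They miss one of the $k+2$ sets $D_j$, so all fillers in class $j$ like all of them. By (2), these fillers lie outside $S$, and so each owns a large bundle.

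2. *We have $S\subseteq V$.* A filler or collector dislikes at most $h$ resources. By the first observation, it likes some large bundle entirely. By (2), it is not in $S$.

3. *Each large bundle has weight at least $2$.* In a bundle of weight at most $1$, all resources but at most one are liked by everyone in $S$. The exceptional resource, if present, is liked by someone in $S$. Thus some agent in $S$ likes the entire bundle, and by (2) the bundle is not large.

4. *The total weight is $4(h+\ell)-\sigma(S)$.* Common resources have weight $0$. If $S$ meets one, two, or three parts of a partition, then its part resources have total weight $0+2+2$, $1+1+2$, or $1+1+1$, respectively.

There are at least $n-|S|$ large bundles, so

$$2(n-|S|)\le4(h+\ell)-\sigma(S).$$

Substituting $n=K+h+2\ell$ proves the lemma. ∎

### 3.2 Social welfare and allocation size

We reduce from a gap version of Independent Set, which follows from the PCP theorem by a standard argument (see [2, 11]). We include the derivation to obtain the exact form that we need.

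**Lemma 3.** *Given a graph $G$ whose vertices are partitioned into $K=3^s\ge3$ cliques, each with at least two vertices, it is NP-hard to distinguish whether $G$ has an independent set of size $K$ or none of size greater than $K/9$.*

*Proof.* By the PCP theorem [2, 3], there is an $\eta>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least an $\eta$ fraction of the clauses. By repeating literals and clauses, we may assume that each clause has three literal occurrences and that the number $q\ge3$ of clauses is a power of three. This at most triples the number of clauses, so the gap remains at least $\eta/3$.

Let $G_0$ have a vertex for each literal occurrence. Join two occurrences if they lie in the same clause or are complementary. The independence number $\alpha(G_0)$ is the largest number of simultaneously satisfiable clauses.

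Fix $d$ with $(1-\eta/3)^d\le1/9$. The vertices of $G$ are the $d$-tuples of vertices of $G_0$, and two tuples are adjacent if they are adjacent in some coordinate. Products of independent sets are independent, and so are the coordinate projections of an independent set. Hence $\alpha(G)=\alpha(G_0)^d$, which gives the claimed gap with $K=q^d$. The products of $d$ clauses are the required cliques. ∎

To prove Theorem 2, we use light partitions to penalize sets containing an edge, and heavy partitions to penalize small independent sets. The heavy partitions come from linear hash functions, in the spirit of universal hashing [8].

*Proof of Theorem 2.* Let $G=(V,E)$ and $K=3^s$ be as in Lemma 3. Label the cliques bijectively by the vectors in $\mathbb F_3^s$, and let $c(v)$ be the label of the clique containing $v$. Apply the construction to the following lists.

- For each ordered pair $(x,y)$ of adjacent vertices, take $|V|$ copies of the light partition $(\{x\},\{y\},V\setminus\{x,y\})$. Condition (C1) holds because no vertex is isolated. Pad the list to meet (C2).
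- Choose any $K-3$ of the $K$ linear maps $f\colon\mathbb F_3^s\to\mathbb F_3$. For each chosen map, take the heavy partition of $V$ according to the value of $f(c(v))$.

The instance has polynomial size. Since $h=K-3$, equation (1) gives $m=(k+1)n-3$, and clearly $n\ge4$. By Lemma 1, every agent can be given exactly $k$ resources that it likes, and such an allocation is envy-free. As $m<(k+1)n$, we get $\mathrm{OPT}_{\mathrm{esw}}=k$.

*Completeness.* An independent set of size $K$ crosses no light partition. If there is one, then Lemma 1 puts us in the YES case.

*Soundness.* Suppose that $\alpha(G)\le K/9$, but some envy-free allocation gives an agent more than $k$ resources. Lemma 2 yields $S\subseteq V$ with

$$\sigma(S)\le2|S|-6.\tag{3}$$

In particular, $|S|\ge3$. If $S$ contained an edge, it would cross all $2|V|$ light partitions of that edge, contradicting (3). Thus $S$ is independent. It follows that $|S|\le K/9$ and that $S$ contains three vertices with distinct labels $x,y,z\in\mathbb F_3^s$.

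A linear map $f$ takes three different values on these labels exactly when

$$\bigl(f(y-x),f(z-x)\bigr)\in\{(1,2),(2,1)\}.$$

If $y-x$ and $z-x$ are linearly independent, then $2K/9$ maps have this property. Otherwise $z-x=2(y-x)$, and $2K/3$ maps have it. We omitted only three maps, so

$$\sigma(S)\ge 2K/9-3\ge2|S|-3,$$

which contradicts (3). Hence we are in the NO case. ∎

**Corollary 1.** *Let $\mathcal E\in\{\mathrm{usw},\mathrm{size}\}$ and $\mathrm{OPT}=\mathrm{OPT}_{\mathcal E}$. For each of the following bounds, it is NP-hard to find an envy-free allocation $\pi$ that is optimal or meets the bound:*

1. *$\mathcal E(\pi)\ge\lceil\mathrm{OPT}/2\rceil+2$;*
2. *$\mathcal E(\pi)\ge\mathrm{OPT}-(n-4)$;*
3. *$\mathcal E(\pi)>\frac{k}{k+1}(\mathrm{OPT}+3)$, on instances with $\mathrm{OPT}_{\mathrm{esw}}=k$, for any fixed $k\ge1$.*

*This holds for binary utilities, even under the promise that an ideal allocation exists.*

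*Proof.* Apply Theorem 2, with $k=1$ for the first two bounds. In the YES case, $\mathrm{OPT}=(k+1)n-3>kn$, and each bound implies $\mathcal E(\pi)>kn$. In the NO case, every envy-free allocation has $\mathcal E(\pi)\le kn$. Running an algorithm for its allotted time and checking its output therefore distinguishes the cases. ∎

The third bound also excludes every constant ratio above $k/(k+1)$, since instances with boundedly many resources can be solved by exhaustive search.

## 4 Approximation Algorithms

We now show that Corollary 1 leaves almost no room.

**Theorem 3.** *Let $\mathcal E\in\{\mathrm{usw},\mathrm{size}\}$ and $\mathrm{OPT}=\mathrm{OPT}_{\mathcal E}$. For binary utilities, one can compute in polynomial time an envy-free allocation $\pi$ such that:*

1. *$\mathcal E(\pi)\ge\min\{\mathrm{OPT},\lceil\mathrm{OPT}/2\rceil+1\}$;*
2. *$\mathcal E(\pi)\ge\mathrm{OPT}-(n-1)$;*
3. *$\mathcal E(\pi)\ge\frac{k}{k+1}(\mathrm{OPT}+1)$ if $k=\mathrm{OPT}_{\mathrm{esw}}\ge1$.*

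### 4.1 Repeating envy-free matchings

We use two simple facts. The second appears in the proof of [6, Theorem 5].

- **(F1)** The agent-wise union of envy-free allocations on disjoint sets of resources is envy-free. This follows from additivity.
- **(F2)** If some matching covers all active agents, then we can compute an envy-free allocation of size $\min\{n,m\}$ whose bundles have size at most one. Indeed, take the matching and give single leftover resources to inactive agents.

Call an instance *reduced* if every resource is liked by someone and some matching covers all active agents. By Theorem 1(a), we obtain a reduced instance by deleting $Y_S$ and then the $z$ remaining resources that nobody likes. By Theorem 1(c), the first deletion changes no optimum. The second preserves both welfare optima and lowers $\mathrm{OPT}_{\mathrm{size}}$ by exactly $z$, because those resources can be added to any bundle.

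**Lemma 4.** *Consider a reduced instance with $p\ge1$ active agents, who can simultaneously be given $k\ge1$ liked resources each. One can compute in polynomial time an envy-free allocation in which each active agent has utility at least $k$ and whose welfare and size equal a number $F$ with*

$$F\ge kp,\qquad F\ge m-p+1.$$

*Proof.* Give each active agent exactly $k$ liked resources, using bipartite matching with $k$ copies of each agent, as in [6, Theorem 2]. This allocation is envy-free. While there is a non-empty envy-free matching within the set $Z$ of unallocated resources, add it. By (F1), envy-freeness is preserved. At termination, Theorem 1(d) gives $Z=\emptyset$ or $|Z|<|N(Z)|\le p$. ∎

**Remark.** Theorem 2 is also sharp in the amount of envy that may be tolerated. Call $\pi$ *$\rho$-envy-free* if $u_a(\pi(a))\ge\rho\,u_a(\pi(b))$ for all $a,b$. For $\rho>k/(k+1)$, property (2) still holds, so the NO case extends to all $\rho$-envy-free allocations.

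In contrast, every non-empty subset $Z'$ of the final set $Z$ above satisfies $|N(Z')|>|Z'|$, by Theorem 1(d). By Hall's theorem, some matching uses all of $Z$. Adding it allocates every resource to an agent who likes it. Each bundle grows by at most one resource, so the result is $\frac{k}{k+1}$-envy-free.

### 4.2 Gaining one more resource

Lemma 4 misses the first bound of Theorem 3 in only one situation, which we treat next. Call a set of resources *matchable* if some matching uses all of it.

**Lemma 5.** *Let $\mathcal E\in\{\mathrm{usw},\mathrm{size}\}$. Given a reduced instance with $p\ge2$ active agents and $\mathrm{OPT}_{\mathcal E}=m=2p-1$, one can compute in polynomial time an envy-free allocation $\pi$ with $\mathcal E(\pi)\ge p+1$.*

*Proof.* If $\mathcal E=\mathrm{size}$ and some agent is inactive, use (F2). Otherwise, an optimal allocation distributes all $2p-1$ resources among the $p$ active agents. Some active agent $a$ gets at most one resource. By envy-freeness, each bundle contains at most one resource of $L(a)$, so $|L(a)|\le p$. If $\mathcal E=\mathrm{usw}$, then all resources go to agents who like them, so $L(a)$ is also matchable. Hence one of the following cases applies, and both can be tested in polynomial time.

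*Case 1: $L(a)$ is matchable for some active agent $a$.* Start with a matching that uses $L(a)$, and enlarge it along augmenting paths to a matching $M$ covering all active agents. Augmentation keeps matched resources matched. Thus $a$ likes none of the $p-1$ unallocated resources, and at most $p-1$ agents like any of them. By Theorem 1(d), they admit a non-empty envy-free matching. Its union with $M$ is envy-free by (F1), and has welfare and size at least $p+1$.

*Case 2: $\mathcal E=\mathrm{size}$, and some active agent $a$ has $|L(a)|\le p$ with $L(a)$ not matchable.* We construct three matchings.

- Take a maximum matching within $L(a)$ and an unmatched resource $r\in L(a)$. Let $W_1$ be the set of agents reachable from $r$ by alternating paths. They are all matched, by maximality. Let $M_1$ be the restriction of the matching to $W_1$. Everyone who likes $r$ or a resource of $M_1$ belongs to $W_1$. In particular, $M_1$ is envy-free.
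- The set $\mathcal R\setminus L(a)$ has at least $p-1$ resources, and at most $p-1$ agents like any of them. By Theorem 1(d), it admits a non-empty envy-free matching $M_2$. Let $W_2$ be the set of agents matched by $M_2$.
- Let $M_3$ be the restriction of a matching covering all active agents to those outside $W_1\cup W_2$. These agents like neither $r$ nor any resource of $M_1$ or $M_2$, so $M_3$ avoids all those resources.

The union of $M_1$ and $M_2$ is envy-free by (F1). Adding $M_3$ preserves this, because the new bundles are singletons and all active agents now have positive utility. The resulting allocation has size $p+|W_1\cap W_2|$.

If $W_1$ and $W_2$ intersect, we are done. Otherwise, add $r$ to the bundle of an agent in $W_2$. Only agents in $W_1$ like $r$, and only agents in $W_2$ like the other resource in that bundle. Nobody values the bundle above one, so the allocation is envy-free and has size $p+1$. ∎

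*Proof of Theorem 3.* Pass to the reduced instance, with $m'$ resources and $p$ active agents. Set $z'=z$ if $\mathcal E=\mathrm{size}$, and $z'=0$ otherwise. At the end, we give the $z$ resources that nobody likes to any agent. If $m'=0$, this is optimal.

Otherwise, apply Lemma 4 with the largest feasible $k$. This is $\mathrm{OPT}_{\mathrm{esw}}$ whenever the latter is positive. We obtain value $F+z'$, while $\mathrm{OPT}\le m'+z'$. The second bound follows from $F\ge m'-p+1$. The third follows from

$$(k+1)F\ge kp+k(m'-p+1)=k(m'+1).$$

For the first bound, note that

$$\mathrm{OPT}\le m'+z'\le F+p-1+z'\le2(F+z')-1.$$

If any inequality is strict, then $F+z'\ge\lceil\mathrm{OPT}/2\rceil+1$. Otherwise $z'=0$, $F=p$, and $\mathrm{OPT}=m'=2p-1$. For $p=1$, the allocation is optimal. For $p\ge2$, Lemma 5 gives value at least $p+1=\lceil\mathrm{OPT}/2\rceil+1$.

The algorithm need not know OPT. Whenever $m'=2p-1$ and $p\ge2$, it tries the procedures of Lemma 5 and keeps the best allocation found. ∎

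## 5 Min-Cardinality

The minimum bundle size can be optimized almost exactly. Nevertheless, Theorem 2 rules out fixed-parameter tractability in $t$ unless P = NP, which answers the question in [6, Section 4.4].

**Theorem 4.** *For binary utilities, an envy-free allocation with $\mathrm{mcar}(\pi)\ge\lfloor m/n\rfloor-1\ge\mathrm{OPT}_{\mathrm{mcar}}-1$ can be computed in polynomial time. However, $\mathrm{mcar}$-EF-PA is NP-hard for every fixed $t\ge2$.*

*Proof.* While at least $2n$ resources remain, apply Theorem 1 to the remaining resources. Part (b) gives $|Y_L|\ge n$. By part (a) and (F2), some envy-free allocation within $Y_L$ gives each agent exactly one resource. Add it to the current allocation, using (F1). This can be done at least $\lfloor m/n\rfloor-1$ times.

For hardness, we pad with dummy resources, as in [6, Theorem 6]. Take an instance from Theorem 2 with $k=t-1$, and add $n-1$ resources that nobody likes.

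In the YES case, an ideal allocation of the original resources gives everyone at least $k$ resources. Someone gets more, since $(k+1)n-3>kn$. Giving one dummy to each other agent achieves $\mathrm{mcar}\ge t$.

In the NO case, removing the dummies from an envy-free allocation preserves envy-freeness. Thus every bundle contains at most $k$ original resources. Some agent gets no dummy, so $\mathrm{mcar}<t$. ∎

## 6 Small Efficiency Thresholds

Lemma 4 shrinks the exponential number of resources in the parameterized algorithms of [6] to a linear one.

**Theorem 5.** *For binary utilities and $\mathcal E\in\{\mathrm{usw},\mathrm{size}\}$, one can in polynomial time either solve $\mathcal E$-EF-PA or compute an equivalent instance with fewer than $t$ agents and fewer than $2t$ resources. This is a kernel of $O(t^2)$ bits. The problem is solvable in time $2^{O(t)}+(n+m)^{O(1)}$.*

*Proof.* Pass to the reduced instance, lowering $t$ by $z$ if $\mathcal E=\mathrm{size}$. Accept if $t\le0$, and reject if $m<t$. For usw, delete the inactive agents, whose bundles can be emptied without loss. For size, accept if $n\ge t$, by (F2).

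Apply Lemma 4 with $k=1$, and accept if $F\ge t$. Otherwise $p\le F<t$. For both measures, we now have $n<t$ and $m\le F+p-1<2t$.

To solve this instance, enumerate the at most $2^{n+m}$ vectors $(\tau_a)$ of non-negative integers with sum at most $m$. Call a bundle $B$ *admissible* for $a$ if $u_a(B)=\tau_a$ and $u_b(B)\le\tau_b$ for all $b$. The envy-free allocations with utility vector $(\tau_a)$ are exactly the choices of disjoint admissible bundles.

For each $i$ and each $Z\subseteq\mathcal R$, compute whether $Z$ can be partitioned into admissible bundles for the first $i$ agents, by trying all bundles $B\subseteq Z$ for agent $i$. This takes time $3^m(n+m)^{O(1)}$ per vector, and determines all attainable welfare values and sizes. ∎

The construction of Section 3.1 shows that neither bound can be improved substantially. We use two known lower bounds for Independent Set on $\nu$-vertex graphs. It has no $2^{o(\nu)}$-time algorithm under the Exponential Time Hypothesis (ETH) [15]. For $\varepsilon>0$, it has no polynomial-time reduction to instances of any problem with $O(\nu^{2-\varepsilon})$ bits, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ [10].

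**Theorem 6.** *Let $\mathcal E\in\{\mathrm{usw},\mathrm{size}\}$. Under ETH, $\mathcal E$-EF-PA with binary utilities cannot be solved in time $2^{o(t)}(n+m)^{O(1)}$. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, it has no kernel of $O(t^{2-\varepsilon})$ bits for any $\varepsilon>0$.*

*Proof.* It suffices to reduce Independent Set to instances with $t=O(\nu)$. Let the input ask for $K_0$ independent vertices, where $1\le K_0\le\nu$. Add $\nu$ isolated vertices and set $K=K_0+\nu\ge2$. This gives an equivalent instance $G=(V,E)$ that has no clique of size $K$.

Apply the construction with $k=1$ and $h=0$. For each $v\in V$, take two copies of the light partition consisting of $\{v\}$, the neighbors of $v$, and the remaining vertices. Conditions (C1) and (C2) hold. Set $t=m=K+8|V|$, which is $O(\nu)$ and exceeds $n=K+4|V|$.

$(\Longrightarrow)$ An independent set of size $K$ crosses none of these partitions. Lemma 1 gives an ideal allocation, which has value $t$.

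$(\Longleftarrow)$ An envy-free allocation of value at least $t>n$ has a bundle with at least two resources. Lemma 2 gives a set $S$ with $\sigma(S)\le2(|S|-K)$. Each $v\in S$ that has both a neighbor and a non-neighbor in $S\setminus\{v\}$ contributes two to $\sigma(S)$. Hence at least $K$ vertices of $S$ are adjacent either to none or to all of the other vertices of $S$. Since $|S|\ge K\ge2$, these two kinds cannot both occur. Thus $G$ has an independent set or a clique of size $K$, and the latter is excluded. ∎

## 7 Conclusions

Under binary utilities, repeated envy-free matchings achieve the best constant approximation ratios for welfare and size that are possible in polynomial time, unless P = NP. Allocating even one more resource can be NP-hard, although an envy-free allocation with no waste exists. For the minimum bundle size, exact tractability ends at $t=1$, while an additive error of one is always achievable.

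Small additive questions remain. Our hard instances for $k=1$ have odd optimum, so we have not determined the exact guarantee for even optima. The first open case has $n$ agents and $2n-2$ resources: given the promise of an ideal allocation, can one find an envy-free allocation of welfare $n+1$ in polynomial time? For $k\ge2$, the upper and lower bounds in the third row of Table 1 differ by less than two resources. Finally, most agents in our construction like almost everything. Better ratios may be possible when each agent likes only a few resources.
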